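# Tight Generalization Guarantees for SGD with Experience Replay under Nonsmooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning systems often take several gradient steps per new sample by replaying stored ones. For nonsmooth convex losses, reusing a fixed dataset is known to be harmful: gradient descent and multi-pass SGD need on the order of $n^2$ steps to reach the optimal excess risk $n^{-1/2}$. We settle the corresponding question for replay from a buffer that keeps receiving data. We determine the worst-case excess risk, up to absolute constants, for every stream length, replay ratio, batch size, buffer capacity and constant step size. With a constant batch size, tuned replay attains $n^{-1/2}$ at every replay ratio. With batch size $B$, a growing buffer and $T$ steps, the tuned rate is $n^{-1/2}+\min\{\sqrt{B/n},T^{-1/3}\}$ for the running model and $n^{-1/2}+\min\{\sqrt{B/n},T^{-3/8}\}$ for the averaged model. Stability arguments give only $n^{-1/2}+T^{-1/4}$. The proof is a Lyapunov drift argument that treats never-used samples as sparse feedback about the population risk.

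## 1 Introduction

When computation is cheaper than data, it is natural to store incoming samples and train on random mini-batches from the store. This practice is called *experience replay* [1, 2]. It is common in reinforcement learning, in continual learning, and in systems that learn from occasional user ratings [3]. Stochastic convex optimization (SCO) is the basic model in which to ask whether such reuse generalizes independently of the dimension. Two obstacles have stood in the way of an answer.

**The Cost of Reusing Data.** One-pass SGD attains the optimal rate $n^{-1/2}$ [4]. With reuse, the standard tool is algorithmic stability. For $T$ steps of size $\eta$, it bounds the generalization gap by $O(\eta T/n)$ for smooth losses [5], but only by $O(\eta\sqrt T+\eta T/n)$ for nonsmooth ones [6]. The extra term is a real loss, both for gradient descent (GD) [7] and for SGD from its second pass onward [8].

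**The Scarcity of Fresh Gradients.** A sample is guaranteed to give an unbiased gradient only the first time it is drawn. Under heavy replay, first draws are a vanishing fraction of all draws. All other gradients come from data that the model has already adapted to.

**Research Question.** *How well does SGD with experience replay generalize for nonsmooth convex losses, and how much replay is compatible with the optimal rate?*

**Table 1.** Dimension-free excess risk with a tuned step size, for $n\le T\le n^2$.

| Method | Excess risk | Tight | Source |
|---|---|---|---|
| *Fixed dataset* | | | |
| One-pass SGD | $n^{-1/2}$ | ✓ | [4] |
| With-replacement SGD, $T=n$ | $n^{-1/2}$ | ✓ | [9] |
| GD | $T^{-1/4}$ | ✓ | [6, 7] |
| SGD, two or more passes | $T^{-1/4}$ | ✓ | [6, 8] |
| *Replay from a growing buffer* | | | |
| Stability bound | $T^{-1/4}$ | ✗ | argument of [6] |
| **Running model** | $n^{-1/2}+\min\{\sqrt{B/n},T^{-1/3}\}$ | ✓ | **This paper** |
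| **Averaged model** | $n^{-1/2}+\min\{\sqrt{B/n},T^{-3/8}\}$ | ✓ | **This paper** |

**Contributions.**

- **Generalization from sparse fresh feedback.** For constant batch sizes, we remove the term $\eta\sqrt T$ entirely. Replay on nonsmooth losses then obeys the same risk bound as SGD on smooth losses, at every replay ratio.
- **Matching bounds for all parameters.** We quantify the additional cost of large batches and large buffers, without logarithmic gaps. Our lower bounds hold for every choice of subgradients.

**Related Work.** Our starting point is the predictor training in SLARouter, by Woisetschläger et al. [3]. They carry a drift-plus-penalty analysis [10] through when only a fraction $\phi$ of the feedback is observed and the rest is replaced by predictions. They also identify the sampling in SGD with the random availability of feedback. Our analysis has loose parallels to both ideas. Their satisfaction predictor is itself trained by replay, and they analyze it for smooth Polyak–Łojasiewicz objectives through the variance of the buffer gradient at a fixed parameter. That estimate does not cover the dependence of the iterate on the buffer, and we do not use it.

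Table 1 lists the closest results in SCO. Koren et al. [9] already exploit the event that a draw is new, in a regime where it has constant probability. Other analyses of reuse concern smooth losses with repeated batches [11], Markovian data [12], or the training error on growing prefixes [13]. We know of no earlier tight rate for replay in nonsmooth SCO.

Our main hard instance combines three known devices: directions invisible to the training set [14, 15], a nonsmooth term that keeps opening new coordinates [6, 7], and a record of the sample stored in the iterate [9, 16, 17]. What is new there is the calculation of how long such a direction survives while data keep arriving. Our one-dimensional instance follows the idea of [18].

## 2 Experience Replay as Learning from Sparse Feedback

### 2.1 Problem Formulation

Samples $z_1,\dots,z_n$ arrive one per round, with $n\ge2$. Each round has $r\in\mathbb N$ updates, so there are $T=rn$ steps, and step $t$ belongs to round $k_t=\lceil t/r\rceil$.

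**Buffer and Batches.** The buffer has capacity $N\in[n]$. At step $t$ it holds the set $\mathcal D_t$ of the $b_t=\min\{k_t,N\}$ newest indices. The case $N=n$ is a growing buffer. A batch consists of $B$ independent uniform draws from $\mathcal D_t$, and $B=\infty$ means that the whole buffer is drawn. We write
$$\rho:=rB,\qquad M:=rN,\qquad \hat F_t(w):=\frac1{b_t}\sum_{j\in\mathcal D_t}f(w,z_j).$$
Thus $\rho$ is the number of draws per arrival, and $M$ is the maximum number of steps that a sample stays in the buffer.

> **Algorithm 1: SGD with uniform experience replay**
>
> Set $w_1=0$. For $t=1,\dots,T$:
> 1. Draw a batch from $\mathcal D_t$.
> 2. Let $g_t$ be the average of the subgradients $g(w_t,z_j)$ over the batch.
> 3. Set $w_{t+1}=\Pi_W(w_t-\eta g_t)$, where $\Pi_W$ is the projection onto the domain $W$.

**Excess Risk (Objective).** Let $F(w)=\mathbb E_z f(w,z)$ and $F^\star=\min\{F(w):w\in W,\ \|w\|\le1\}$. We evaluate both the running model and the averaged model $\bar w=\frac1T\sum_{t\le T}w_t$:
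$$\mathcal E_{\rm run}:=\frac1T\sum_{t=1}^T\mathbb EF(w_t)-F^\star,\qquad \mathcal E_{\rm avg}:=\mathbb EF(\bar w)-F^\star .$$
By convexity, $\mathcal E_{\rm avg}\le\mathcal E_{\rm run}$.

**Challenges.** The usual SGD analysis controls $\hat F_t(w_t)$, not $F(w_t)$. Uniform convergence fails in high dimension [14], and changing one sample can move the iterate by order $\eta\sqrt T$ [6]. We therefore have to bound the risk of an unstable algorithm.

### 2.2 Proposed Drift Argument

The objects below appear only in the analysis. The algorithm is unchanged.

**Feedback Availability.** The buffered samples not drawn before step $t$ form a queue, whose length we call $Q_t$. Their losses are unbiased feedback about $F(w_t)$. We show that they make up a fraction of order $1/\rho$ of a large buffer.

**Predictor.** For $H\subseteq[n]$, let $\mathbb E_H$ average over $(z_j)_{j\in H}$, holding the other samples and all other randomness fixed. Then $u=\mathbb E_Hw_t$ is the best prediction of the iterate when the samples in $H$ are withheld. At $u$, the loss of a withheld sample can be replaced by its prediction $F(u)$ without bias.

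**Handling Feedback Sparsity.** We choose a rate $\phi$ and a feedback set $R_t\subseteq\mathcal D_t$ in one of two ways.

- **Fresh samples.** Here $B<\infty$, $\phi=1/(18\rho)$, and $R_t$ is the queue of undrawn samples.
- **Recent samples.** Here $\phi\in(0,1/r]$ is arbitrary, and $R_t$ consists of the $\lfloor\phi b_t\rfloor$ newest indices.

We also withhold a random set $J\subseteq[n]$ that contains each index with probability $\phi$, independently of everything else. Define
$$J_t:=J\cap\mathcal D_t,\quad H_t:=R_t\cup J_t,\quad v_t:=\mathbb E_{R_t}w_t,\quad u_t:=\mathbb E_{H_t}w_t .$$
For fresh samples, $v_t=w_t$. Our Lyapunov function is the prediction error
$$Z_t:=\mathbb E\|w_t-u_t\|^2 .$$

The two withheld sets have different roles. Since $J_t$ is representative of the buffer, $F(u_t)$ cannot be much larger than the training loss. The samples in $R_t$ produce negative drift whenever $F(v_t)$ exceeds $F(u_t)$.

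## 3 Performance Analysis

This section states the results. Appendix A contains all proofs.

### 3.1 Predictor Accuracy

**Assumption 1.** The set $W\subseteq\mathbb R^d$ is closed, convex and contains $0$. The samples are IID. Every $f(\cdot,z)$ is convex and $1$-Lipschitz on $\mathbb R^d$, $f(0,z)$ is integrable, and $g$ is a measurable choice of subgradients.

This covers projected SGD on the unit ball as well as unconstrained SGD.

**Lemma 1.** *Fix $H\subseteq[n]$. Let $w$ be a bounded $W$-valued function of the samples, and let $u=\mathbb E_Hw$.*

*(a) If $j\notin H$, then $\mathbb Ef(w,z_j)\ge\mathbb Ef(u,z_j)$.*

*(b) If $j\in H$, then $\mathbb Ef(u,z_j)=\mathbb EF(u)$. Moreover, for every $A\subseteq H$,*
$$\sum_{j\in A}\mathbb Ef(w,z_j)\ge|A|\,\mathbb EF(u)-\sqrt{|A|\,\mathbb E\|w-u\|^2}.$$

Part (a) is what makes heavy replay tractable. On a sample that is not withheld, the iterate has no expected advantage over its own prediction, however often that sample was used.

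**Lemma 2.** *Let $\phi\le1/r$ and $m\le b_t$. Let $H$ be a random subset of the $m$ newest indices in $\mathcal D_t$, independent of the samples and batches. If $\mathbb E|H\cap\mathcal D_\tau|\le2\phi b_\tau$ for all $\tau\le t$, then*
$$\mathbb E\|w_t-\mathbb E_Hw_t\|^2\le49\eta^2rm .$$

### 3.2 Generalization from Sparse Feedback

We first bound the queue length from both sides.

**Lemma 3.** *We have $\mathbb EQ_t\le1+b_t/\rho$. If $B<\infty$ and $\phi=1/(18\rho)$, then $\mathbb E(\phi b_t-Q_t)_+^2\le\phi b_t$.*

**Theorem 1.** *For either choice of $(\phi,R_t)$ and every $t\le T$, with $Z_{T+1}:=0$,*
$$Z_{t+1}-Z_t+2\eta\phi\,\mathbb E\big[F(v_t)-\hat F_t(w_t)\big]\le71\eta^2. \tag{1}$$
*Consequently, for every $w^\star\in W$,*
$$\frac1T\sum_{t=1}^T\mathbb EF(v_t)-F(w^\star)\le\frac{\|w^\star\|^2}{2\eta T}+\frac{36\eta}{\phi}. \tag{2}$$

Inequality (1) is a drift-plus-penalty bound. For fresh samples, its penalty is exactly the generalization gap. In (2), the factor $1/\phi$ multiplies only $\eta$, so a smaller step size compensates for sparser feedback.

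### 3.3 Risk Optimality

Define
$$h_{\rm run}:=\min\{rB,\ (rN)^{1/3}\},\qquad h_{\rm avg}:=\min\{rB,\ (rN)^{1/2}T^{-1/4}\}.$$
Below, $(\mathcal E,h)$ stands for either $(\mathcal E_{\rm run},h_{\rm run})$ or $(\mathcal E_{\rm avg},h_{\rm avg})$. Suprema range over all instances of Assumption 1, in all dimensions. Hidden constants are absolute.

**Theorem 2.** *For all $n\ge2$, $r\in\mathbb N$, $B\in\mathbb N\cup\{\infty\}$, $N\in[n]$ and $\eta>0$,*
$$\sup\mathcal E=\Theta\Big(\min\Big\{1,\frac1{\eta T}\Big\}+\eta r+\eta h\Big).$$

The first term is the optimization error. The second equals $\eta T/n$, the stability term for smooth losses. The third replaces $\eta\sqrt T$, and the second absorbs it when $B=O(1)$.

**Corollary 1.** *The step size $\eta=((r+h)T)^{-1/2}$ is optimal up to constants, and*
$$\inf_{\eta>0}\ \sup\mathcal E=\Theta\big(n^{-1/2}+\sqrt{h/T}\big).$$
*The same holds if $W$ is required to be the unit ball.*

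Setting $N=n$ gives the last two rows of Table 1.

## 4 Practical Considerations

**Step Size.** For constant $B$, the choice $\eta=1/(r\sqrt n)$ gives excess risk $O(n^{-1/2})$ for every $r$ and $N$. This is the one-pass step size divided by the replay ratio. By Theorem 2, the customary choice $\eta=1/\sqrt T$ loses a factor $\sqrt r$ in the worst case.

**Buffer Capacity.** Large batches are harmless when the buffer is small enough. For every $B$, the tuned running model is rate-optimal if $N=O(r^2)$. The tuned averaged model is rate-optimal if $N=O(r^{3/2}\sqrt n)$.

**Fixed Datasets.** A stored dataset can be released to the optimizer gradually. With $n=\Theta(\varepsilon^{-2})$ samples, averaged GD on growing prefixes reaches excess risk $\varepsilon$ in $\Theta(\varepsilon^{-8/3})$ steps. Methods that access only the empirical risk of the entire sample need $\Omega(\varepsilon^{-4})$ steps in high dimension [19].

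## 5 Conclusion

We determined the worst-case excess risk of uniform experience replay in nonsmooth SCO. With small batches and a properly scaled step size, any amount of replay preserves the optimal rate. With large batches the loss is polynomial, and averaging reduces it.

Our bounds hold in expectation, for IID data and constant step sizes. The main hard instance has dimension exponential in $n$. The lower bound $\eta r$ uses an unbounded domain, so on the unit ball we claim tightness only for the tuned rates. Loss-dependent replay priorities and the risk of the last iterate remain open.

## References

[1] L.-J. Lin. Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, 1992.

[2] V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 2015.

[3] H. Woisetschläger, A. Mammadli, R. Zhang, S. Wang. Cost-optimal LLM routing with limited user feedback under user satisfaction guarantees. arXiv, 2026.

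[4] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[5] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[6] R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.

[7] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

[8] S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass SGD in stochastic convex optimization. ICML, 2025.

[9] T. Koren, R. Livni, Y. Mansour, U. Sherman. Benign underfitting of stochastic gradient descent. NeurIPS, 2022.

[10] M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[11] N. Agarwal, R. Anil, T. Koren, K. Talwar, C. Zhang. Stochastic optimization with laggard data pipelines. NeurIPS, 2020.

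[12] M. Nakul, T. Li, A. Pananjady. Multiscale replay: A robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502, 2026.

[13] I. Mavrothalassitis, S. Skoulakis, L. Dadi, V. Cevher. Efficient continual finite-sum minimization. ICLR, 2024.

[14] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[15] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.

[16] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv, 2024.

[17] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.

[18] P. Zhang, J. Teng, J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv, 2023.

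[19] I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). NeurIPS, 2021.

## Appendix A: Proofs

Let $\omega$ collect the batch indices and the auxiliary random sets. It is independent of the samples, so Lemma 1 applies conditionally on $\omega$. All iterates have norm at most $\eta T$, so all expectations below exist.

We repeatedly use the standard one-step inequality. Let $y\in W$ be bounded, and suppose that batch $t$ is independent of $(y,w_t,z_1,\dots,z_n)$. Nonexpansiveness of the projection and convexity give
$$\mathbb E\|w_{t+1}-y\|^2\le\mathbb E\|w_t-y\|^2+\eta^2-2\eta\,\mathbb E\big[\hat F_t(w_t)-\hat F_t(y)\big]. \tag{A.1}$$

### A.1 Proof of Lemma 1

Part (a) is Jensen's inequality for $\mathbb E_H$, which holds $z_j$ fixed. The first claim in (b) holds because $u$ is independent of $z_j$.

For the second claim, let $\bar g(u)=\mathbb E_zg(u,z)$. Since $\mathbb E_H(w-u)=0$, we have $\mathbb E\langle\bar g(u),w-u\rangle=0$. Convexity therefore gives
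$$\sum_{j\in A}\mathbb Ef(w,z_j)\ge|A|\,\mathbb EF(u)+\mathbb E\Big\langle\sum_{j\in A}\big(g(u,z_j)-\bar g(u)\big),\,w-u\Big\rangle .$$
Given the samples outside $H$, the summands are independent and centered, with second moments at most $1$. Their sum has second moment at most $|A|$. Cauchy–Schwarz finishes the proof. ∎

### A.2 Proof of Lemma 2

The case $m=0$ is trivial. Otherwise, let $Y_\tau=\mathbb E\|w_\tau-\mathbb E_Hw_\tau\|^2$, and let $t_0$ be the first step of round $k_t-m+1$. Then $Y_{t_0}=0$ and $t-t_0\le rm$.

Conditional expectation minimizes squared error, so $Y_{\tau+1}\le\mathbb E\|w_{\tau+1}-\mathbb E_Hw_\tau\|^2$. Apply (A.1) with $y=\mathbb E_Hw_\tau$. Then apply Lemma 1(a) to $\mathcal D_\tau\setminus H$ and Lemma 1(b) to $H\cap\mathcal D_\tau$. Cauchy–Schwarz over $\omega$ yields
$$Y_{\tau+1}\le Y_\tau+\eta^2+2\eta\sqrt{2\phi Y_\tau/b_\tau}.$$

In the $i$-th of the last $m$ rounds, the buffer holds at least $i$ samples. Hence $\sum_{\tau=t_0}^{t-1}b_\tau^{-1/2}\le2r\sqrt m$. With $Y=\max_{t_0\le\tau\le t}Y_\tau$, summation gives
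$$Y\le\eta^2rm+4\eta r\sqrt{2\phi m}\,\sqrt Y .$$
Since $\phi r\le1$, it follows that $\sqrt Y\le(1+4\sqrt2)\eta\sqrt{rm}\le7\eta\sqrt{rm}$. ∎

### A.3 Proof of Lemma 3

Write $b=b_t$. If $B=\infty$, then $Q_t\le1$. Otherwise, consider a buffered sample that arrived $a\ge1$ rounds before the current one. It has faced at least $a\rho$ draws, each selecting it with probability at least $1/b$. Thus
$$\mathbb EQ_t\le1+\sum_{a\ge1}e^{-a\rho/b}\le1+b/\rho .$$

The second claim is immediate if $\phi b\le1$. Otherwise let $\ell=\lceil2\phi b\rceil\le3\phi b\le b/6$. Let $X$ count the draws before step $t$ that selected one of the $\ell$ newest indices of $\mathcal D_t$. Only draws in the last $\ell$ rounds can do so, and in those rounds the buffer has size at least $b/2$. So $X$ is a sum of independent indicators with
$$\operatorname{Var}X\le\mathbb EX\le\ell\rho\cdot\frac{2\ell}{b}\le18\phi^2\rho b=\phi b .$$
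Since $Q_t\ge\ell-X$, we have $\phi b-Q_t\le X-\phi b\le X-\mathbb EX$. The claim follows. ∎

### A.4 Proof of Theorem 1

Fix $t$, and write $b=b_t$ and $\sigma=\sqrt{\phi Z_t/b}$. Both choices have $\phi\le1/r$.

**Prediction error.** For fresh samples, $u_t=\mathbb E_{J_t}w_t$, and Lemma 2 applies with $H=J_t$ and $m=b$. For recent samples and $\tau\le t$,
$$|R_t\cap\mathcal D_\tau|\le\big(\phi b-(k_t-k_\tau)\big)_+\le\phi b_\tau, \tag{A.2}$$
because $b_\tau\ge b-(k_t-k_\tau)$. So Lemma 2 applies with $H=H_t$ and $m=b$. In both cases $Z_t\le49\eta^2rb$, and therefore
$$\sigma\le7\eta. \tag{A.3}$$

**Lyapunov drift.** For $t<T$ we have $H_{t+1}\cap[k_t]\subseteq H_t$. This is clear for $J_t$ and for the queue of fresh samples. For recent samples, it holds because $k_t-\lfloor\phi b_t\rfloor$ is nondecreasing.

Given $\omega$, the point $u_t$ depends only on samples indexed by $[k_t]\setminus H_t$, and none of these lies in $H_{t+1}$. Hence $Z_{t+1}\le\mathbb E\|w_{t+1}-u_t\|^2$. This also holds trivially for $t=T$. Since $u_t$ involves only the batches before step $t$, (A.1) gives
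$$Z_{t+1}\le Z_t+\eta^2-2\eta\Gamma,\qquad \Gamma:=\mathbb E\big[\hat F_t(w_t)-\hat F_t(u_t)\big]. \tag{A.4}$$

**Contribution of the feedback set.** Put
$$\zeta=\mathbb E\big[\|w_t-u_t\|^2\mid\omega\big],\qquad\Delta=\mathbb E\big[F(v_t)-F(u_t)\mid\omega\big].$$
We have $u_t=\mathbb E_{H_t}v_t$, so
$$\zeta=\mathbb E[\|w_t-v_t\|^2\mid\omega]+\mathbb E[\|v_t-u_t\|^2\mid\omega].$$
Jensen's inequality and the Lipschitz property then give $0\le\Delta\le\sqrt\zeta$.

Split $\sum_{j\in\mathcal D_t}\mathbb E[f(w_t,z_j)-f(u_t,z_j)\mid\omega]$ into three parts.

- The indices outside $H_t$ contribute at least $0$, by Lemma 1(a).
- The indices in $J_t\setminus R_t$ contribute at least $-\sqrt{|J_t|\zeta}$, by Lemma 1(b).
- The indices in $R_t$ contribute at least $|R_t|\Delta-\sqrt{|R_t|\,\mathbb E[\|w_t-v_t\|^2\mid\omega]}$. This uses Lemma 1(b) with $H=R_t$ for $w_t$, and with $H=H_t$ for $u_t$.

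The last square root vanishes for fresh samples and is at most $\sqrt{\phi b\zeta}$ for recent ones. Since $\mathbb E|J_t|=\phi b$ and $\mathbb E\zeta=Z_t$, we obtain $\Gamma\ge\mathbb E[|R_t|\Delta]/b-2\sigma$.

In both cases $\mathbb E(\phi b-|R_t|)_+^2\le\phi b$. For fresh samples this is Lemma 3, and for recent samples it follows from $(x-\lfloor x\rfloor)^2\le x$. Using $0\le\Delta\le\sqrt\zeta$ and Cauchy–Schwarz,
$$\Gamma\ge\phi\,\mathbb E\Delta-3\sigma. \tag{A.5}$$

**Contribution of the random set.** The set $J$ is independent of $(w_t,v_t,z_1,\dots,z_n)$. Lemma 1(b) with $H=H_t$ and $A=J_t$ therefore gives
$$\begin{aligned}
\phi b\,\mathbb E\hat F_t(w_t)=\mathbb E\sum_{j\in J_t}f(w_t,z_j)
&\ge\mathbb E\big[|J_t|F(u_t)\big]-b\sigma\\
&=\phi b\,\mathbb EF(v_t)-\mathbb E\big[|J_t|\Delta\big]-b\sigma .
\end{aligned}$$
Since $\operatorname{Var}|J_t|\le\phi b$, we have $\mathbb E[|J_t|\Delta]\le\phi b\,\mathbb E\Delta+b\sigma$. Combining this with (A.5) and (A.3),
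$$\phi\,\mathbb E\big[F(v_t)-\hat F_t(w_t)\big]\le\phi\,\mathbb E\Delta+2\sigma\le\Gamma+5\sigma\le\Gamma+35\eta .$$
Substituting into (A.4) proves (1).

**Final bound.** Summing (1) and using $Z_1=0$ gives
$$\frac1T\sum_t\mathbb E\big[F(v_t)-\hat F_t(w_t)\big]\le\frac{71\eta}{2\phi}.$$
Summing (A.1) with $y=w^\star$ and using $\mathbb E\hat F_t(w^\star)=F(w^\star)$ gives
$$\frac1T\sum_t\mathbb E\hat F_t(w_t)-F(w^\star)\le\frac{\|w^\star\|^2}{2\eta T}+\frac\eta2 .$$
Adding the two inequalities proves (2). ∎

### A.5 Proof of Theorem 2: Upper Bound

In (2), take for $w^\star$ either a minimizer defining $F^\star$ or the origin, which satisfies $F(0)\le F^\star+1$. With $\varepsilon_0=\min\{1,1/(\eta T)\}$, we get
$$\frac1T\sum_t\mathbb EF(v_t)-F^\star\le\varepsilon_0+\frac{36\eta}\phi. \tag{A.6}$$

**Fresh samples.** Here $v_t=w_t$, so $\mathcal E_{\rm avg}\le\mathcal E_{\rm run}\le\varepsilon_0+648\eta\rho$.

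**Recent samples, running model.** Let $\phi=1/(r+a)$ with $a>0$, and put $d_t=w_t-v_t$. Apply Lemma 2 with $H=R_t$ and $m=|R_t|$, which (A.2) permits. It gives $\mathbb E\|d_t\|^2\le49\eta^2\phi M$. Since $F(w_t)\le F(v_t)+\|d_t\|$,
$$\mathcal E_{\rm run}\le\varepsilon_0+36\eta(r+a)+7\eta\sqrt{M/a}.$$
Choose $a=M^{1/3}$.

**Recent samples, averaged model.** If $k_\tau\le k_t-|R_t|$, then $d_\tau$ does not depend on the samples in $R_t$. Since $\mathbb E_{R_t}d_t=0$, this implies $\mathbb E\langle d_\tau,d_t\rangle=0$. For each $t$, at most $r|R_t|\le\phi M$ steps $\tau\le t$ violate that condition. Thus
$$\mathbb E\Big\|\sum_td_t\Big\|^2\le2T\cdot\phi M\cdot49\eta^2\phi M .$$
Also $F(\bar w)\le\frac1T\sum_tF(v_t)+\|\frac1T\sum_td_t\|$. By (A.6),
$$\mathcal E_{\rm avg}\le\varepsilon_0+36\eta(r+a)+\frac{10\eta M}{a\sqrt T}.$$
Choose $a=M^{1/2}T^{-1/4}$.

For each model, the smaller of its two bounds is $O(\varepsilon_0+\eta r+\eta h)$. ∎

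### A.6 Proof of Theorem 2: Lower Bound

It suffices to give one instance for each of the three terms. All three are unconstrained. A lower bound on $\mathcal E_{\rm avg}$ also applies to $\mathcal E_{\rm run}$.

**Instance 1: the optimization term.** On $\mathbb R$, take $f(w,z)=-\varepsilon_0w$. Then $w_t=\eta\varepsilon_0(t-1)\in[0,1]$ and $\bar w\le1/2$, while $F^\star=-\varepsilon_0$. So $\mathcal E_{\rm avg}\ge\varepsilon_0/2$.

**Instance 2: the term $\eta r$.** On $\mathbb R$, let $z$ be a uniform sign and
$$f(w,z)=\frac{zw}{2}+\frac{|w|}{8\sqrt n}.$$
Then $F(w)=|w|/(8\sqrt n)$ and $F^\star=0$. Unrolling the updates gives
$$\bar w=-\frac\eta2\sum_{j=1}^nc_jz_j+e,\qquad\sum_jc_j=\frac{T-1}2,\qquad|e|\le\frac{\eta(T-1)}{16\sqrt n},$$
where the weights $c_j\ge0$ depend only on the batch indices. By Khintchine's inequality,
$$\mathbb E\Big|\sum_jc_jz_j\Big|\ge\frac{\mathbb E\|c\|_2}{\sqrt2}\ge\frac{T-1}{2\sqrt{2n}}.$$
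Hence $\mathbb E|\bar w|\ge\eta(T-1)/(9\sqrt n)$, and $\mathcal E_{\rm avg}\ge\eta r/144$.

**Instance 3: the term $\eta h$.** By Instance 2, we may assume $h\ge16r$. Let $z$ be uniform on $[2n]$. There is one *record coordinate* for each $z\in[2n]$. There is also one *trap coordinate* for each pair $(\tau,A)$ with $\tau\in[T]$ and $A\subseteq[2n]$. We say that $z$ *sees* the trap $(\tau,A)$ if $z\notin A$. We write $w[i]$ for coordinate $i$ of $w$ and $e_i$ for the corresponding unit vector.

For an integer $q\ge1$ chosen below, set
$$\lambda=\frac1{16\sqrt q},\qquad\theta=2\eta\lambda,\qquad\gamma=\frac1{4\eta T},$$
$$f^\circ(w,z)=\frac12\|w_-\|+\lambda\max_S\sum_{i\in S}(w[i]-\theta)+\frac\gamma2\|w\|^2 .$$
Here $w_-$ is the coordinatewise negative part. The maximum ranges over sets $S$ of at most $q$ traps seen by $z$, including the empty set. The function $f^\circ(\cdot,z)$ is nonnegative, strictly convex, and zero at the origin.

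*Trajectory.* For $w\ge0$, let $A(w)=\{z:w[z]>0\}$, and let $\tau(w)$ be one plus the number of positive traps. At the iterates we prescribe
$$g(w,z)=-\tfrac14e_{(\tau(w),A(w))}-\tfrac14\mathbf 1\{w[z]=0\}\,e_z+\lambda\sum_{i\in S}e_i+\gamma w,$$
where $S=S(w,z)$ is a fixed maximizing set containing only coordinates above $\theta$. This is a subgradient of $f^\circ(\cdot,z)$ whenever $w\ge0$ and the trap $(\tau(w),A(w))$ is zero.

Let $A_\tau$ be the set of sample values drawn before step $\tau$, and let $i_\tau=(\tau,A_\tau)$. We claim that for every $t\le T$:

- All coordinates of $w_t$ lie in $[0,\eta/4]$.
- $A(w_t)=A_t$.
- The positive traps of $w_t$ are exactly $i_1,\dots,i_{t-1}$.

This holds for $t=1$. Step $t$ raises $i_t$ from $0$ to $\eta/4$, and it raises the record of each newly drawn value from $0$ into $(0,\eta/4]$. Other zero coordinates stay zero. A positive coordinate $x$ is multiplied by $1-\frac1{4T}\ge\frac34$. It loses at most a further $\eta\lambda$, and only if $x>2\eta\lambda$. So it stays positive, and the claim follows by induction. In particular,
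$$\|w_t\|\le\tfrac\eta4\sqrt{T+n}\le\tfrac12\eta\sqrt T. \tag{A.7}$$

*Making the subgradients unique.* Let $\mathcal P$ be the finite set of all possible values of $w_1,\dots,w_T$ and $\bar w$. Extend $g$ to $\mathcal P$ by arbitrary subgradients of $f^\circ$. By (A.7), $\|g\|\le\frac12+\frac1{16}+\frac18<1$ on $\mathcal P$. Our actual loss is
$$f(w,z)=\max_{y\in\mathcal P}\big\{f^\circ(y,z)+\langle g(y,z),w-y\rangle\big\}.$$
It is convex and $1$-Lipschitz. By strict convexity of $f^\circ$, only the piece indexed by $y$ is active at $y\in\mathcal P$. So on $\mathcal P$, the loss $f$ equals $f^\circ$ and is differentiable with gradient $g$. Every subgradient rule therefore produces the trajectory above. Also $F^\star\le F(0)=0$.

An independent sample sees $i_\tau$ with probability at least $1/2$, because $|A_\tau|\le n$. Hence, for $y\in\mathcal P$ and any set $\mathcal T$ of at most $q$ steps,
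$$F(y)\ge\frac\lambda2\sum_{\tau\in\mathcal T}\big(y[i_\tau]-\theta\big)_+. \tag{A.8}$$

*Lifetime of a trap.* Suppose that the integer $s$ satisfies
$$r\le s\le T/4,\qquad s\Big(\frac1\rho+\frac{6s}M\Big)\le\sqrt q. \tag{A.9}$$
Let $\tau\ge T/2$, so that $b_\tau\ge N/2$. Only samples not drawn before step $\tau$ can see $i_\tau$. In each of the next $s$ steps, the buffer contains at most $Q_\tau+s/r+1$ such samples. By Lemma 3, their expected share of a batch is at most
$$\frac{2+b_\tau/\rho+s/r}{b_\tau}\le\frac1\rho+\frac{6s}M .$$
The quadratic term removes at most $\eta/16$ from a coordinate over the whole run. So for $\tau<t\le\min\{\tau+s,T\}$,
$$\mathbb E\,w_t[i_\tau]\ge\frac\eta4-\frac\eta{16}-\eta\lambda\sqrt q=\frac\eta8. \tag{A.10}$$

*Running model.* Take $q=s=\lceil h^2/64\rceil$, so that $4r^2\le s\le h^2/32$. Since $h\le\rho$ and $h^3\le M\le T$, condition (A.9) holds. Also $\theta\le\eta/16$.

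For $3T/4\le t\le T$, apply (A.8) with $\mathcal T=\{t-s,\dots,t-1\}$, and then (A.10):
$$\mathbb EF(w_t)\ge\frac\lambda2\cdot s\cdot\frac\eta{16}=\frac{\eta\sqrt s}{512}.$$
There are at least $T/4$ such steps, and $F\ge0$ on $\mathcal P$. Hence $\mathcal E_{\rm run}=\Omega(\eta h)$.

*Averaged model.* Take $q=T$ and $s=\lceil h\sqrt T/8\rceil$, so that $2r\sqrt T\le s\le h\sqrt T/4$. Since $h\le\rho$ and $h^2\le M/\sqrt T\le\sqrt T$, we have $s\le T/4$ and
$$s\Big(\frac1\rho+\frac{6s}M\Big)\le\Big(\frac14+\frac38\Big)\sqrt T .$$
So (A.9) holds.

Let $\mathcal T$ be the set of integers in $[T/2,3T/4]$. It has at least $T/5$ elements, because $T\ge h^4\ge16^4$. For $\tau\in\mathcal T$, (A.10) gives $\mathbb E\,\bar w[i_\tau]\ge\eta s/(8T)$, while $\theta\le\eta s/(16T)$. By (A.8),
$$\mathcal E_{\rm avg}\ge\frac1{32\sqrt T}\cdot\frac T5\cdot\frac{\eta s}{16T}=\Omega(\eta h).\qquad∎$$

### A.7 Proof of Corollary 1

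Since $r+h\le2T$ and $r/T=1/n$, optimizing Theorem 2 over $\eta$ gives the first claim. It also gives the upper bound on the unit ball.

For the lower bound on the unit ball, we use a classical fact [4]. Every estimator based on $n$ samples has expected excess risk $\Omega(n^{-1/2})$ on some convex $1$-Lipschitz problem over $[-1,1]$. It therefore remains to prove $\Omega(\sqrt{h/T})$ when $h\ge16r$.

Suppose first that $\eta\le T^{-1/2}$. Instance 1 stays in the unit ball, and by (A.7) so does Instance 3. They give risk $\Omega(\max\{\varepsilon_0,\eta h\})=\Omega(\sqrt{h/T})$.

Now suppose that $\eta>T^{-1/2}$. Build Instance 3 for the step size $T^{-1/2}$, and multiply its loss by $1/(\eta\sqrt T)$. With step size $\eta$, this produces the same iterates and risk $\Omega(h/(\eta T))$.

In addition, let $a=\min\{\eta,1\}$ and consider $f(w)=|w-3a/4|$ on $[-1,1]$. The odd iterates are at most $0$ and the even iterates equal $a$. So $\bar w\le a/2$, and the risk is at least $a/4$. The larger of $h/(\eta T)$ and $a$ is at least $\sqrt{h/T}$. ∎
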